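\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\maco}{\texttt{MACO}}

\title{A Short Proof of the Regret Bounds for\\ Multi-Agent Conversational Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conversational bandits learn a user's preferences both from rewards and from questions about key terms. For $M$ agents, $A$ arms per agent, dimension $d$ and horizon $T$, \citet{dai} state a regret bound of $\cO\big(\sqrt{dMT\log(AM\log T/\delta)}\big)$ for their algorithm \maco, and a lower bound of $\Omega(\sqrt{dMT})$. We give short, self-contained proofs with explicit constants. (1) The lower bound follows from $e^y\ge 1+y$, with no information theory. (2) The upper bound follows from Jensen's inequality and a one-line variance recursion. The upper bound needs a correction if its constant is to be independent of the instance: we change two lines of the server and record the cost of the first phase. Counterexamples show that the bound is false if either line is left as published. For the unchanged algorithm, we prove the stated bound on each fixed instance as $T\to\infty$.
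\end{abstract}

\section{Introduction}\label{sec:intro}

A language model can answer one request in many styles, and the best style depends on the user. \citet{dai} model the choice among such responses as a \emph{multi-agent conversational bandit}. Each of the user's devices holds finitely many candidate responses, called arms. Besides observing the reward of an arm, a device may ask about a \emph{key term}, such as a tone or a topic. A server combines the feedback from all devices.

Their algorithm \maco{} eliminates poor arms in phases, and uses key terms to explore the directions that the remaining arms cover badly. Their main theorem says that its regret is optimal up to a logarithmic factor. We seek the simplest complete proof of that theorem. The existing argument presents three obstacles.

\ding{182} The lower bound passes through a least-explored coordinate, two applications of Markov's inequality, the chain rule for Kullback--Leibler (KL) divergence, and the Bretagnolle--Huber inequality.

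\ding{183} The upper bound starts from an eigenvalue lemma \citep[Lemma~1]{dai}. Its proof drops the cross terms of an outer product. In effect it deduces $xx\tp\succeq\beta^2vv\tp$ from $\ip{x}{v}\ge\beta$, which is valid only when $x$ and $v$ are parallel.

\ding{184} The confidence lemma \citep[Lemma~2]{dai} applies a fixed-design regression bound to data pooled over all phases. The design of a later phase, however, depends on the noise in the earlier ones.

\medskip
Our results are as follows.

$\bullet$ \textbf{Lower Bound}: We prove the lower bound as stated, for every key term set, by averaging one pointwise inequality for the likelihood ratio.

$\bullet$ \textbf{Upper Bound}: We correct two lines of the server and prove the claimed rate with an absolute constant, for every coverage parameter $\beta\in(0,1]$. The agents, their thresholds and, up to rounding, the number of conversations are unchanged. The proof needs no eigenvalue inequalities and no regression theorem.

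$\bullet$ \textbf{The Published Algorithm}: We do not prove a uniform upper bound for the published server, because it is false: each of \ding{183} and \ding{184} can cause nearly linear regret. We prove this, and we prove that the published statement is true when the instance is held fixed. The proof of the main theorem does not use these results.

\section{System Model}\label{sec:model}

We use the model of \citet{dai}. Logarithms are natural, $T\ge3$, and $\delta\in(0,1]$.

\subsection{Multi-Agent Bandits}
Agent $m\in\{1,\dots,M\}$ has a set $\cA_m$ of at most $A$ arms, and arm $a$ has a unit feature vector $x_a\in\R^d$. The agents share an unknown preference vector $\theta^*$ with $\|\theta^*\|\le1$. In round $t$, agent $m$ pulls an arm $a_{m,t}$ and observes $\ip{x_{a_{m,t}}}{\theta^*}$ plus noise. Let $a_m^*$ be an arm of $\cA_m$ with the largest mean. The gaps and the regret are
\[
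\Delta_{m,a}=\ip{x_{a_m^*}-x_a}{\theta^*},
\qquad
R_M(T)=\sum_{m=1}^M\sum_{t=1}^T\Delta_{m,a_{m,t}}.
\]

\subsection{Conversations and Communication}
Each key term $k\in\cK$ has a unit feature vector $\tilde x_k$. The set of these vectors is closed (for example, finite), so that maxima over $\cK$ exist. A query of $k$ returns $\ip{\tilde x_k}{\theta^*}$ plus noise. Queries accompany arm pulls, so they use no rounds and incur no regret. Every noise term $\eta$ is 1-subgaussian given the past: $\E[e^{\lambda\eta}\mid\text{past}]\le e^{\lambda^2/2}$ for all $\lambda\in\R$. The agents exchange messages with the server synchronously and without delay.

\section{Algorithm Design}\label{sec:alg}

All parameters are those of \citet{dai}. For phases $p=1,2,\dots$ we abbreviate them as
\[
L=\log\frac{2AM\log T}{\delta},\qquad
N_p=2dL\,4^p,\qquad
h_p=\frac{3}{4(1-4^{-p})d},\qquad
\eps_p=\frac{2^{-p}}{\sqrt M}.
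\]

\subsection{Algorithm on the Local Agent}
The agent is unchanged. It starts with the active set $\cA_m^1=\cA_m$ and does the following in phase $p$.
\begin{enumerate}
\item Diagonalize the information matrix,
$|\cA_m^p|^{-1}\sum_{a\in\cA_m^p}x_ax_a\tp=\sum_{j=1}^d\lambda_jv_jv_j\tp$,
and send the server the pairs $(\lambda_j,v_j)$ with $\lambda_j<h_p$.
\item Pull each active arm $\lceil N_p/|\cA_m^p|\rceil$ times, and make the queries that the server requests.
\item Send $G_m^p=\sum xx\tp$ and $W_m^p=\sum rx$, where $(x,r)$ runs over the features and responses of step~2.
\item Receive $\hth_p$ and keep the arms
\[
\cA_m^{p+1}=\Big\{a\in\cA_m^p:\ \max_{b\in\cA_m^p}\ip{x_b-x_a}{\hth_p}\le2\eps_p\Big\}.
\]
\end{enumerate}
We fix three details that the source leaves open. Step~1 uses a fixed deterministic routine. The order of the observations in step~2 is set in advance. An agent that finishes early keeps pulling active arms, ignoring their rewards, until all agents have finished. Phase $p$ therefore lasts between $N_p$ and $N_p+A$ rounds.

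\subsection{Algorithm on the Cloud Server}
The server allots $n_j=N_p(h_p-\lambda_j)/\beta^2$ queries to each pair $(\lambda_j,v_j)$ it receives, where $\beta$ is the parameter of Condition~\ref{cond} below. Let $G_p=\sum_mG_m^p$ and $W_p=\sum_mW_m^p$. The \emph{published server} uses two rules.
\begin{itemize}
\item[(P1)] Spend $\lceil n_j\rceil$ queries on the key term that maximizes $\ip{\tilde x_k}{v_j}$.
\item[(P2)] Broadcast $\hth_p=\big(\sum_{s\le p}G_s\big)^{-1}\sum_{s\le p}W_s$.
\end{itemize}
The \emph{corrected server} replaces them with the following.
\begin{itemize}
\item[(C1)] Choose probability weights $q_{jk}$, on at most $d+1$ key terms, with
\begin{equation}\label{eq:mix}
\textstyle\sum_kq_{jk}\tilde x_k=\beta v_j,
\end{equation}
and spend $\lceil q_{jk}n_j\rceil$ queries on key term $k$. Requests for different $j$ add up.
\item[(C2)] Broadcast $\hth_1=G_1^{-1}W_1$, and $\hth_p=\frac14\hth_{p-1}+\frac34G_p^{-1}W_p$ for $p\ge2$.
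\end{itemize}

\subsection{Comparison with the Published Server}
When $\beta=1$, rules (P1) and (C1) coincide. In general, rounding in (C1) adds at most $d^2$ queries per agent and phase, and for finite $\cK$ the weights come from a linear program. An agent exchanges $\cO(d^2)$ scalars per phase if key terms are sent by index, and $\cO(d^3)$ if their features are sent. Communication thus remains logarithmic in $T$ and independent of $A$. Rule (C2) still uses the data of every phase, but its weights do not depend on the noise.

\section{Performance Analysis}\label{sec:analysis}

We state the results here and prove them in Appendix~\ref{app}. The assumption on key terms is that of \citet{dai}, except that $\beta$ need not be close to 1.

\begin{condition}[Coverage]\label{cond}
There is $\beta\in(0,1]$ such that $\max_{k\in\cK}\ip{\tilde x_k}{v}\ge\beta$ for every unit vector $v\in\R^d$.
\end{condition}

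\begin{remark}
The condition says that the convex hull of the key terms contains the ball of radius $\beta$. Hence the weights in \eqref{eq:mix} exist (Fact~\ref{fact:hull}).
\end{remark}

\begin{theorem}[Regret Bounds]\label{thm:main}
\leavevmode
\begin{enumerate}
\item \textbf{Upper Bound:} Under Condition~\ref{cond}, with probability at least $1-\delta$, \maco{} with the corrected server satisfies
\[
R_M(T)\le46\sqrt{dMTL}+16M(dL+A).
\]
In particular, $R_M(T)\le62\sqrt{dMT\log\frac{2AM\log T}{\delta}}$ whenever $T\ge M(dL+A)^2/(dL)$.
\item \textbf{Lower Bound:} Let $MT\ge d/36$, let $A\ge\max\{d,2\}$, and let $\cK$ be any key term set. For every policy under which each agent queries at most one key term per round, some instance has
\[
\E[R_M(T)]\ge\tfrac1{36}\sqrt{dMT}.
\]
The policy may be randomized and may share all observations among the agents.
\end{enumerate}
\end{theorem}

\begin{remark}
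The conditions on $T$ are not written in the source, but neither bound holds without one. For the lower bound, regret never exceeds $2MT$. For the upper bound, suppose every agent has $A$ arms and half of them have gap at least 1. Then phase~1 costs at least $\frac12M\max\{8dL,A\}$, whatever the server does, so the additive term has the right order. The source's lower-bound instance also has $A\ge d$.
\end{remark}

\begin{remark}
Table~\ref{tab} compares the two proofs. The final elimination argument is the standard one in both. The savings are in the steps before it and in the lower bound.
\end{remark}

\begin{table}[ht]
\centering\small
\caption{Tools used to prove the regret bounds.}\label{tab}
\begin{tabular}{@{}lp{7.2cm}l@{}}
\toprule
Step & \citet{dai} & This paper\\
\midrule
Exploration & Eigenvalue lemma, Weyl's inequality across phases & Jensen's inequality in one phase\\
Estimation & Cited regression bound, Courant--Fischer theorem & Induction on a variance\\
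Lower bound & Least-explored coordinate, Markov's inequality, KL chain rule, Bretagnolle--Huber inequality & $e^y\ge1+y$ and an average\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Both Published Rules Fail]\label{thm:fail}
Fix $\delta$. In each case below there is a sequence of instances satisfying Condition~\ref{cond}, with $T\to\infty$ and $d,M,A=\cO(\log T)$, on which the stated behavior occurs.
\begin{enumerate}
\item For any fixed $\beta\in[\frac34,1)$, rule \textup{(P1)} with either \textup{(P2)} or \textup{(C2)} gives $\Pr[R_M(T)\ge T/\log T]\ge\frac12-o(1)$.
\item For $\beta=1$, rule \textup{(P2)} with either \textup{(P1)} or \textup{(C1)} gives $\Pr[R_M(T)\ge T/2]\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}
On these instances the claimed bound is $T^{1/2+o(1)}$. A larger constant, or an additive term polynomial in $d$, $M$, $A$ and $L$, would therefore not repair the published statement.
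\end{remark}

\begin{theorem}[Published Server on a Fixed Instance]\label{thm:fixed}
Fix an instance and $\delta$. For all sufficiently large $T$, \maco{} with the published server satisfies $R_M(T)\le\sqrt{dMTL}$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
This is the published upper bound when $\cO(\cdot)$ is read with the instance fixed. The threshold on $T$ depends on the gaps. Minimax optimality requires the uniform statement in Theorem~\ref{thm:main}.
\end{remark}

\section{Related Work}\label{sec:related}

Key term queries were introduced into contextual bandits by \citet{zhang}. The closest predecessor of \maco{} is \texttt{FedConPE} \citep{li}, which already assigns key terms to weak eigendirections and states the same two regret rates. Both algorithms build on phase elimination \citep[Chapter~22]{ls}, and the last step of our upper bound is that textbook argument. The textbook algorithm avoids dependence between phases by discarding old data, as does the recent sharp analysis of \citet{wang}.

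Both corrections use known ideas. Estimating a direction through a convex combination of design points is due to \citet{elfving}, and \citet{gaucher} use his theorem for linear bandits. \citet{zjm} combine per-batch least-squares estimates to obtain valid inference from bandit data. That an adaptive design can inflate the error of least squares in a fixed direction is shown in the exercises of \citet[Chapter~20]{ls} and by \citet{lattimore}. Our second counterexample borrows this mechanism and shows that the elimination rule itself can produce such a design.

For lower bounds, comparing $d$ alternatives with a null instance is the construction of \citet{auer}. Its usual analyses, including the short one of \citet{garivier}, use the KL chain rule and Pinsker's inequality. The conversational lower bound of \citet{liu} also uses KL divergence. We keep the construction and work directly with the likelihood ratio, a practice that goes back to \citet{lai}. Here its first-order expansion is enough.

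\section{Conclusion and Future Work}

Both regret bounds for multi-agent conversational bandits have short elementary proofs. The lower bound holds as published. The upper bound holds uniformly once the server mixes key terms and averages its per-phase estimates, and it fails if either change is omitted. It would be useful to identify natural classes of arm sets on which the pooled estimator is safe.

\begin{thebibliography}{99}\small
\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Dai et~al.(2025)]{dai}
X.~Dai, Y.~Xie, M.~Liu, X.~Wang, Z.~Li, H.~Wang, and J.~C.~S. Lui. A multi-agent conversational bandit approach to online evaluation and selection of user-aligned LLM responses. arXiv:2501.01849, 2025.

\bibitem[Elfving(1952)]{elfving}
G.~Elfving. Optimum allocation in linear regression theory. \emph{Annals of Mathematical Statistics}, 23(2):255--262, 1952.

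\bibitem[Garivier et~al.(2019)]{garivier}
A.~Garivier, P.~M\'enard, and G.~Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44(2):377--399, 2019.

\bibitem[Gaucher et~al.(2022)]{gaucher}
S.~Gaucher, A.~Carpentier, and C.~Giraud. The price of unfairness in linear bandits with biased feedback. arXiv:2203.09784, 2022.

\bibitem[Lai and Robbins(1985)]{lai}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem[Lattimore(2023)]{lattimore}
T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In \emph{COLT}, PMLR 195:2095--2113, 2023.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Li et~al.(2024)]{li}
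Z.~Li, M.~Liu, and J.~C.~S. Lui. FedConPE: Efficient federated conversational bandits with heterogeneous clients. In \emph{IJCAI}, 2024. arXiv:2405.02881.

\bibitem[Liu et~al.(2025)]{liu}
M.~Liu, Z.~Li, X.~Dai, and J.~C.~S. Lui. Leveraging the power of conversations: Optimal key term selection in conversational contextual bandits. arXiv:2505.21393, 2025.

\bibitem[Wang(2026)]{wang}
K.~Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.

\bibitem[K.~Zhang et~al.(2020)]{zjm}
K.~W. Zhang, L.~Janson, and S.~A. Murphy. Inference for batched bandits. In \emph{NeurIPS}, 2020. arXiv:2002.03217.

\bibitem[X.~Zhang et~al.(2020)]{zhang}
X.~Zhang, H.~Xie, H.~Li, and J.~C.~S. Lui. Conversational contextual bandit: Algorithm and application. In \emph{The Web Conference}, 2020. arXiv:1906.01219.
\end{thebibliography}

\appendix
\section{Proof Appendix}\label{app}

Sections~\ref{app:facts}--\ref{app:lower} contain the whole proof of Theorem~\ref{thm:main}.

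\subsection{Facts}\label{app:facts}

Say that $X$ has \emph{variance proxy} $v$ if $\E e^{\lambda X}\le e^{\lambda^2v/2}$ for all $\lambda\in\R$.

\begin{fact}\label{fact:sg}
Let $X$ have variance proxy $v$. Then $\Pr[X\le-\eps]\le e^{-\eps^2/(2v)}$ for $\eps>0$. If $Y$ has variance proxy $w$ conditionally on $X$, then $aX+bY$ has variance proxy $a^2v+b^2w$ for all constants $a,b$.
\end{fact}
\begin{proof}
For the first claim, apply Markov's inequality to $e^{-\eps X/v}$. For the second, condition on $X$.
\end{proof}

\begin{fact}\label{fact:hull}
Under Condition~\ref{cond}, for every unit vector $v$, the point $\beta v$ is a convex combination of at most $d+1$ of the vectors $\tilde x_k$.
\end{fact}
\begin{proof}
If $\beta v$ were outside their compact convex hull, some unit vector $z$ would satisfy $\max_k\ip{\tilde x_k}{z}<\ip{\beta v}{z}\le\beta$, contradicting the condition. The number $d+1$ comes from Carath\'eodory's theorem.
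\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

\begin{proof}
Let $P$ be the number of indices $p\ge1$ with $N_p\le T$. The first $T$ rounds lie in phases $1,\dots,P+1$, and $P\le\log T$ because $N_p\ge4^p$. Let the algorithm run past round $T$ if necessary, so that $\hth_1,\dots,\hth_P$ are defined.

\emph{Exploration.} For any $z\in\R^d$, Jensen's inequality and \eqref{eq:mix} give $\sum_kq_{jk}\ip{\tilde x_k}{z}^2\ge\beta^2\ip{v_j}{z}^2$. Counting the arm pulls and then the queries,
\[
z\tp G_m^pz\ \ge\ N_p\sum_j\lambda_j\ip{v_j}{z}^2+N_p\sum_{j:\lambda_j<h_p}(h_p-\lambda_j)\ip{v_j}{z}^2\ \ge\ N_ph_p\|z\|^2 .
\]
Hence $G_p\succeq MN_ph_pI$.

\emph{Estimation.} Fix $z$ with $\|z\|\le1$, and put $\sigma_p^2=d/(MN_p)=\eps_p^2/(2L)$. Given the earlier phases, the features $x_i$ observed in phase $p$ are fixed. Writing $\eta_i$ for their noise terms,
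\[
\ip{z}{G_p^{-1}W_p-\theta^*}=\sum_i\ip{G_p^{-1}z}{x_i}\,\eta_i .
\]
By Fact~\ref{fact:sg}, this has conditional variance proxy $\sum_i\ip{G_p^{-1}z}{x_i}^2=z\tp G_p^{-1}z\le\sigma_p^2/(dh_p)$. Now $dh_1=1$, $dh_p\ge\frac34$ and $\sigma_{p-1}^2=4\sigma_p^2$. By (C2) and induction, $\ip{z}{\hth_p-\theta^*}$ has variance proxy $\sigma_p^2$, since
\[
\big(\tfrac14\big)^2\cdot4\sigma_p^2+\big(\tfrac34\big)^2\cdot\tfrac43\sigma_p^2=\sigma_p^2 .
\]
It is therefore below $-\eps_p$ with probability at most $e^{-L}$. Take $z=(x_{a_m^*}-x_a)/2$. Except with probability $AMPe^{-L}\le\delta$, we have for all $m$, $a\in\cA_m$ and $p\le P$
\begin{equation}\label{eq:good}
\ip{x_{a_m^*}-x_a}{\hth_p}\ \ge\ \Delta_{m,a}-2\eps_p .
\end{equation}

\emph{Elimination.} The right side of \eqref{eq:good} is at least $-2\eps_p$, so $a_m^*$ is never eliminated. If $a$ survives phase $p$, the left side is then at most $2\eps_p$, so $\Delta_{m,a}\le4\eps_p$. All gaps are at most 2, and thus
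\[
R_M(T)\le2M(N_1+A)+\sum_{p=1}^P4\eps_pM(N_{p+1}+A)
\le16MdL+6MA+32dL\sqrt M\sum_{p=1}^P2^p .
\]
By the definition of $P$, the last sum is at most $2\sqrt{T/(2dL)}$. Since $32\sqrt2<46$, the bound follows. If $T\ge M(dL+A)^2/(dL)$, then $M(dL+A)\le\sqrt{dMTL}$, which gives its second form.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

\begin{proof}
Give every agent the arm features $\mathcal X=\{e_1,\dots,e_d\}$, or $\mathcal X=\{1,-1\}$ if $d=1$, with repetitions to reach $A$ arms. Let the noise terms be independent $\mathcal N(0,1)$. Put $n=MT$ and $\Delta=\frac16\sqrt{d/n}\le1$. Write $\E_a$ for expectation under $\theta^*=\Delta a$, where $a\in\mathcal X$, and $\E_0$ for expectation under $\theta^*=0$. Let $F_a\in[0,1]$ be the fraction of the $n$ pulls whose feature is not $a$. Under $\theta^*=\Delta a$, the regret is at least $n\Delta F_a$.

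List all features and responses in order as $(x_i,r_i)_{i\le2n}$, recording an unused query as $x_i=0$ with a pure noise response. The policy is the same in every instance, so the likelihood ratio of $\theta^*=\Delta a$ to $\theta^*=0$ is the product of the Gaussian density ratios. It equals $e^{S_a-V_a/2}$, where
\[
S_a=\Delta\sum_i\ip{a}{x_i}r_i,\qquad V_a=\Delta^2\sum_i\ip{a}{x_i}^2 .
\]
Under $\theta^*=0$, each $r_i$ is standard normal and independent of $x_i$ and the past, so $\E_0S_a^2=\E_0V_a$. Using $e^y\ge1+y$ and then $|y|\le\frac14+y^2$,
\[
\E_aF_a=\E_0\big[F_ae^{S_a-V_a/2}\big]
\ge\E_0\big[F_a-|S_a|-\tfrac12V_a\big]
\ge\E_0\big[F_a-\tfrac14-\tfrac32V_a\big].
\]
Average over $a\in\mathcal X$. On every history, the average of $F_a$ is $1-1/|\mathcal X|\ge\frac12$, and the average of $V_a$ is at most $2n\Delta^2/d=\frac1{18}$. Some $a$ therefore has $\E_aF_a\ge\frac12-\frac14-\frac1{12}=\frac16$. Its expected regret is at least $n\Delta/6=\sqrt{dMT}/36$.
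\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

\begin{proof}[Proof of part 1]
We arrange that all the selected key terms miss one direction $u$. Choose $n$ with $\sqrt{1-1/n}>\beta$, and let $d=n+1$. Let $v_1,\dots,v_n$ be the orthonormal basis of $e_d^\perp$ returned when $e_de_d\tp$ is diagonalized, and put $u=n^{-1/2}\sum_jv_j$. The key terms are the unit vectors $x$ such that
\[
x\perp u\qquad\text{or}\qquad\max_j\ip{x}{v_j}\le\beta .
\]
To check Condition~\ref{cond}, let $v$ be a unit vector that is not a key term, so that $\ip{v}{v_j}>\beta$ for some $j$. Move $v$ away from $v_j$ along a great circle to a point $x$ with $\ip{x}{v_j}=\beta$. The angle travelled is at most $\arccos\beta$, so $\ip{x}{v}\ge\beta$. For $i\ne j$ we have $\ip{x}{v_i}\le\sqrt{1-\beta^2}\le\beta$, so $x$ is a key term.

Give agent 1 the arms $\pm u$ and every other agent the arms $\pm e_d$. Let $\theta^*=u/\sqrt M$ and $T=2^M$, with independent $\mathcal N(0,1)$ noise, and let $M\to\infty$. The eigenvectors sent by agent 1 lie in $u^\perp$ and are themselves key terms. The other agents send the $v_j$. The projection of $v_j$ on $u^\perp$ has length $\sqrt{1-1/n}>\beta$, so (P1) selects a key term in $u^\perp$ for $v_j$ too.

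Thus every feature observed in phase 1 is orthogonal to $u$, except for the $\nu=2\lceil N_1/2\rceil=\cO(\log M)$ pulls of agent 1. Rules (P2) and (C2) agree in this phase and give $\ip{u}{\hth_1}\sim\mathcal N(M^{-1/2},1/\nu)$. The optimal arm $u$ is eliminated when $\ip{u}{\hth_1}<-\frac12M^{-1/2}$. This has probability tending to $\frac12$, because $\nu/M\to0$. The regret is then at least $2(T-N_1-2)/\sqrt M$, which exceeds $T/\log T$ for large $M$.
\end{proof}

\begin{proof}[Proof of part 2]
We arrange that the arms surviving phase 1 record the signs of its noise. Let every unit vector be a key term, so that (P1) and (C1) both query $v_j$ itself. Take $M=2$, $d=n+1$ and $T=2^n$, and let $n\to\infty$. Put $u=e_d$, $\alpha=n^{-1/2}$ and $c=\sqrt{1-\alpha^2}$, and set
\[
\cA_1=\{u\}\cup\{\alpha u\pm ce_i:i\le n\},\qquad
\cA_2=\{e_1,\dots,e_n\},\qquad
\theta^*=\frac{2\eps_1}{1-\alpha}\,u .
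\]
Here $2\eps_1=1/\sqrt2$, so $\|\theta^*\|\le1$ for large $n$. Every arm of agent 1 other than $u$ has gap exactly $2\eps_1$. The arm pulls of agent 2 have independent $\mathcal N(0,1)$ noise, and all other noise is zero. The noise vectors $\xi_p=W_p-G_p\theta^*$ therefore lie in $u^\perp$.

We have $A=2n+1$ and $\log n\le L=\cO(\log n)$. Each $G_m^p$ is obtained from the agent's information matrix by applying one function to all its eigenvalues. Since $N_p/A$ and $N_ph_p$ tend to infinity, rounding is negligible, and this function is
\begin{equation}\label{eq:floor}
\lambda\mapsto(1+o(1))\,N_p\max\{\lambda,h_p\}.
\end{equation}

\emph{Phase 1.} Both information matrices have $u$ as an eigenvector and act on $u^\perp$ as scalars $(1+o(1))/d$. Hence $\hth_1=\theta^*+\xi_1/g$ with $g\sim16L$. The first $n$ coordinates of $\xi_1$ are independent centered Gaussians of variance $\lceil N_1/n\rceil\sim8L$. Except with probability $2ne^{-(2+o(1))L}\to0$, the first $n$ coordinates of $\hth_1$ are thus all at most $\eps_1$ in absolute value.

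On this event, agent 2 keeps all its arms, and the empirically best arm of agent 1 is $u$. The estimated gap of $\alpha u\pm ce_i$ is $2\eps_1\mp c\ip{e_i}{\xi_1}/g$. Agent 1 therefore keeps, almost surely, exactly $u$ and the arms $y_i=\alpha u+cs_ie_i$, where $s_i$ is the sign of $\ip{e_i}{\xi_1}$.

\emph{Phase 2.} Let $s=n^{-1/2}\sum_is_ie_i$. The information matrix of agent 1, multiplied by $d$, is now
\[
2uu\tp+c\,(us\tp+su\tp)+c^2(I-uu\tp).
\]
It preserves the plane with orthonormal basis $(u,s)$, where it tends to $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. The eigenvalues $(3\pm\sqrt5)/2$ of this matrix lie on either side of $dh_2=\frac45$, and its top unit eigenvector $w$ can be taken with positive entries. Raising the smaller eigenvalue as in \eqref{eq:floor} gives $\frac45I+\kappa ww\tp$ with $\kappa>0$.

The matrices $G_1^1$, $G_2^1$ and $G_2^2$ also preserve the plane. They are diagonal in the basis $(u,s)$ and converge there after division by $L$. So on this plane $(G_1+G_2)/L$ tends to a fixed positive definite matrix $H$ with $H_{12}>0$. In particular, $(H^{-1})_{12}<0<(H^{-1})_{22}$.

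The projection of $\xi_1+\xi_2$ on the plane is $\zeta s$, where
\[
\zeta=n^{-1/2}\sum_{i\le n}|\ip{e_i}{\xi_1}|+\ip{s}{\xi_2}.
\]
By the law of large numbers, the first term is $(1+o(1))\sqrt{16nL/\pi}$ in probability. Given phase 1, the second is a centered Gaussian of variance $\cO(L)$. Hence $\zeta\ge\sqrt{nL}$ with probability tending to 1. Rule (P2) then gives
\[
\ip{u}{\hth_2-\theta^*}=\big((H^{-1})_{12}+o(1)\big)\frac{\zeta}{L}\to-\infty,
\qquad
\ip{s}{\hth_2}=\big((H^{-1})_{22}+o(1)\big)\frac{\zeta}{L}>0 .
\]
The average of $\ip{y_i-u}{\hth_2}$ over $i$ is $-(1-\alpha)\ip{u}{\hth_2}+c\alpha\ip{s}{\hth_2}$, which tends to $+\infty$. So $u$ is eliminated within $\cO(nL)$ rounds. Agent 1 loses $1/\sqrt2$ in every later round, and the regret exceeds $T/2$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
If the matrix in (P2) is singular, let $\hth_p$ be any least-squares solution. Choose $P_0$ so that $4\eps_{P_0}$ is smaller than every positive gap, and let $p\le P_0$. Consider the vector of errors $\ip{x_i}{\hth_p-\theta^*}$ over all observations of the first $p$ phases. It is the orthogonal projection of the noise vector on the column space of the design matrix. That space lies in the orthogonal sum of the $p$ single-phase column spaces. Each of these has dimension at most $d$ and is fixed before its phase begins. Given the earlier phases, the noise terms of a phase are centered and uncorrelated, with variance at most 1. The expected squared norm of the error vector is therefore at most $pd$.

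Every arm active in phase $p$ appears at least $N_p/A$ times in this vector. By Markov's inequality, the probability that some active arm has absolute error above $\eps_p$ is at most
\[
\frac{pdA}{N_p\eps_p^2}=\frac{pAM}{2L},
\]
which tends to 0 as $T\to\infty$. If no such error occurs in phases $1,\dots,P_0$, then by induction $a_m^*$ stays active and \eqref{eq:good} holds for all active arms. Only optimal arms then survive phase $P_0$. The regret is at most $2M\sum_{p\le P_0}(N_p+A)=\cO(\log\log T)$, which is below $\sqrt{dMTL}$ for large $T$.
\end{proof}

\end{document}
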